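# A Sharp Limit to Accelerating Iterated Filtering with Log-Concave Perturbations in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated iterated filtering (Nguyen 2023) maximizes a concave log-likelihood at rates up to $O(M^{-2})$ in $M$ iterations. This rate is optimal for gradient methods. A filter, however, computes a posterior distribution, which can reveal far more than a gradient. We ask whether another perturbation policy could exploit this. In each iteration we allow $J$ exact posterior draws under arbitrary log-concave perturbation laws, together with exact gradients. The log-likelihood is concave on $\mathbb R^d$, its gradient is $L$-Lipschitz, and it has a maximizer within distance $R$ of the starting point. When $d\ge CM^3\log(2JM)$, we prove that the minimax expected log-likelihood gap has order $\min\{d,\,LR^2/M^2\}$. The coefficient of $d$ tends to one as $LR^2/(dM^2)$ and $d/(M^3\log(2JM))$ grow. In this range of dimensions, a single draw achieves any accuracy above $d$, while accuracy $0.99d$ already requires Nesterov's iteration count, up to a constant factor.

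*Keywords*: iterated filtering, perturbation policy, oracle complexity, log-concave measure, data cloning.

## 1. Introduction

Iterated filtering (Ionides, Bretó, and King 2006) fits a partially observed Markov process (POMP) model by randomly perturbing its parameters and conditioning on the data. For small perturbations, the shift of the conditional mean approximates the score, and the conditional variance gives the Hessian (Doucet, Jacob, and Rubenthaler 2013; Nguyen and Ionides 2017). Nguyen (2023) combined the score approximation with Nesterov's momentum. With rapidly shrinking perturbations, his Theorem 2(b) gives rates up to $O(M^{-2})$ for concave log-likelihoods. He calls this rate optimal and leaves a closer study of the perturbation bias open.

The optimality is inherited from lower bounds for *local* oracles, which describe a function near a chosen point (Nemirovski and Yudin 1983; Guzmán and Nemirovski 2015). Conditioning on the data is not local. The classical worst case for gradient methods is quadratic, and there one posterior mean under a very wide perturbation is essentially the maximizer. It is therefore conceivable that large or carefully shaped perturbations give a better rate.

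The closest lower bounds that we know allow many local queries in parallel (Nemirovski 1994; Bubeck, Jiang, Lee, Li, and Sidford 2019; Diakonikolas and Guzmán 2020). The last of these gives order $LR^2/M^2$ for smooth convex functions, with $J$ queries per round, when $d$ is at least of order $M^3\log(2JM)$. Woodworth and Srebro (2016) allow proximal queries, but only to individual terms of a sum. Posterior sampling under a Gaussian prior is the restricted Gaussian oracle of Lee, Shen, and Tian (2021), who use it to build samplers. Talwar (2019) and Chewi, Gerber, Lee, and Lu (2023) compare the costs of sampling and optimization for non-convex functions. These results do not limit a concave maximization algorithm that is given exact posterior draws.

We prove such a limit, with three features. First, it covers all log-concave perturbation laws and all update rules, in the same range of dimensions as the bound of Diakonikolas and Guzmán. Second, it identifies, with the sharp constant, the accuracy below which posterior sampling stops helping. It is well known that a posterior draw or mean under a flat prior lies within $d$ log units of the maximum (Fradelizi 1997; Kalai and Vempala 2006). We show that adaptive iterations cannot improve on $d$ by any fixed fraction until $LR^2/M^2$ is itself of order $d$. Third, the result extends to data cloning (Lele, Dennis, and Lutscher 2007), where $S$ clones move the threshold to $d/S$.

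Section 2 defines the algorithms considered. Section 3 gives the construction and the theorems. Section 4 contains examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Background on filtering as an oracle

Let $\ell(\theta)=\log p_{Y_{1:N}}(y^*_{1:N};\theta)$ be the log-likelihood of a POMP model. We place the starting value at the origin.

**Assumption 1.** *The function $\ell:\mathbb R^d\to\mathbb R$ is concave and has an $L$-Lipschitz gradient. It attains its maximum $\ell^*$ at some $\theta^*$ with $\|\theta^*\|\le R$.*

If the parameter is drawn from a perturbation law $\gamma$, its conditional law given the data is proportional to $e^{\ell}\,d\gamma$. Iterated filtering takes $\gamma=\mathcal N(\theta,\tau^2\Psi)$ and estimates $\nabla\ell(\theta)$ by $\tau^{-2}\Psi^{-1}$ times the shift of the mean. We allow a perfect filter and a much larger choice of $\gamma$.

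A probability measure $\gamma$ is *log-concave* if $\gamma(\lambda A+(1-\lambda)B)\ge\gamma(A)^\lambda\gamma(B)^{1-\lambda}$ for compact $A,B$ and $0<\lambda<1$. Equivalently, it has a log-concave density on an affine subspace (Borell 1975). Examples are point masses, Gaussian laws with any covariance, and uniform laws on convex bodies. The class is preserved by conditioning on a convex set and by reweighting with a log-concave function.

**Assumption 2.** *The algorithm may be randomized, and it runs for $M\ge1$ iterations. In each iteration it chooses at most $J$ queries, as measurable functions of its random seed and the replies from earlier iterations. A query consists of a log-concave probability measure $\gamma$ and a power $s\in[0,S]$. The reply, generated with fresh randomness, consists of*

1. *an exact draw $\Theta$ from the law proportional to $e^{s\ell}\,d\gamma$;*
2. *the values $\ell(\Theta)$ and $\nabla\ell(\Theta)$;*
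3. *the value $\log\int e^{s\ell}\,d\gamma$ plus an independent $\mathcal N(0,J^{-2})$ error.*

*After the last iteration the algorithm returns a point $\hat\theta\in\mathbb R^d$.*

Iterated filtering corresponds to $S=1$, and data cloning to $S>1$. Repeating a query gives Monte Carlo estimates of posterior means and covariances. Point masses give exact gradients at chosen points. Define
$$\mathcal E=\inf_{\text{algorithms}}\ \sup_{\ell}\ \mathbb E\big[\ell^*-\ell(\hat\theta)\big],$$
where $\ell$ satisfies Assumption 1 and the algorithm satisfies Assumption 2. Two known methods bound $\mathcal E$ from above.

**Lemma 1.** *Under Assumption 1, a draw $\Theta$ obtained with $\gamma=\mathcal N(0,\tau^2I)$ and power $s>0$ satisfies*
$$\mathbb E[\ell^*-\ell(\Theta)]\le\frac1s\Big(d+\frac{R^2}{2\tau^2}\Big).\tag{1}$$
*Moreover, $\mathcal E\le\min\{d/S,\ 2LR^2/M^2\}$.*

## 3. Proposed construction and lower bound

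Fix $\eta\in(0,1/8)$ and an integer $m$ with $300\eta^{-4}\le m\le\eta d$. Set
$$\rho=\sqrt{\eta m/300},\qquad r=\eta\rho,\qquad a=r/m^2,\qquad K=m/\rho .$$
These choices give
$$\rho^2\ge r^2\ge1/\eta,\qquad a\le a\rho\le1/6,\qquad a^2=\eta^3/(300m^3).\tag{2}$$

Let $v_1,\dots,v_m\in\mathbb R^d$ be orthonormal. For $1\le i\le m$ and $0\le k\le m$, put
$$u_i(x)=\langle v_i,x\rangle,\qquad h_i=m-i-u_i,\qquad w_k(x)=\Big(r^2+\|x\|^2-\sum_{i\le k}u_i(x)^2\Big)^{1/2}.$$
Thus $w_k$ is a smoothed distance to the span of $v_1,\dots,v_k$. Define the *wall*
$$W_k(x)=K\min_{t\in\mathbb R^k}\Big\{\Big(r^2+\Big\|x-\sum_{i\le k}t_iv_i\Big\|^2\Big)^{1/2}+a\sum_{i\le k}|t_i|\Big\}.\tag{3}$$
We join these functions by the smoothed maximum
$$\Phi(h_1,\dots,h_j;W)=\max_{p\ge0,\ \bar p\le1}\Big\{\sum_{i\le j}p_ih_i+(1-\bar p)W-\frac{\|p\|^2}8-\frac{\eta m\,\bar p^{\,2}}2\Big\},\qquad\bar p=\sum_{i\le j}p_i.\tag{4}$$
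Finally, for $1\le j\le k\le m$, let
$$F_{j,k}=\Phi(h_1,\dots,h_j;W_k),\qquad F=F_{m,m}.$$
The function $F_{j,k}$ depends only on $v_1,\dots,v_k$. Our hard log-likelihood is a rescaling of $-F$.

The shifted linear functions $h_i$ are those of Nemirovski (1994), and smoothing their maximum follows Guzmán and Nemirovski (2015). Bubeck *et al.* (2019) and Diakonikolas and Guzmán (2020) use walls to hide such a maximum from distant queries. The sublevel sets of our wall resemble a ball with long thin spikes in the directions $\pm v_i$. Hiding spikes on a ball is a classical device in the study of convex bodies (Lovász and Simonovits 1992).

The new step is to show that no log-concave perturbation law uncovers the spikes. A posterior that spreads beyond distance $\rho$ from the known directions sees only the round part of the wall. A posterior that stays closer loses more entropy than it gains in likelihood by aligning with an unknown direction. The second statement holds as long as the total gain in log-likelihood is below $d$.

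**Theorem 1.** *For $1\le j\le m$, define the closed set*
$$B_j=\{w_j\le\rho,\ u_j\ge1/2\}\ \cup\ \bigcup_{i>j}\{|u_i|\ge aw_{i-1}\}.$$

*a) Outside $B_j$ we have $F=F_{j,m}=F_{j,j}$.*

*b) Fix $v_1,\dots,v_{j-1}$, a log-concave probability measure $\gamma$, and $0\le\beta\le(1-4\eta)d/m$. Let $\pi_{j,k}$ be the probability measure proportional to $e^{-\beta F_{j,k}}\,d\gamma$. If $v_j,\dots,v_m$ extend the fixed vectors to a uniformly random orthonormal system, then*
$$\mathbb E\max\{\pi_{m,m}(B_j),\ \pi_{j,j}(B_j)\}\le400\,m\,\delta,\qquad\delta=\exp\Big(-\frac{\eta^3d}{4800\,m^3}\Big).\tag{5}$$

With high probability, then, an iteration reveals at most one new direction. This gives the main result.

**Theorem 2.** *For every $\zeta\in(0,1)$ there are constants $c,C>0$, depending only on $\zeta$, with the following property. Under Assumptions 1 and 2, for all $L,R,S>0$ and all $d\ge CM^3\log(2JM)$,*
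$$\min\Big\{(1-\zeta)\frac dS,\ \frac{cLR^2}{M^2}\Big\}\ \le\ \mathcal E\ \le\ \min\Big\{\frac dS,\ \frac{2LR^2}{M^2}\Big\}.\tag{6}$$

Three remarks explain what (6) says about perturbation policies. We take $S=1$ and assume the condition on $d$.

First, the iteration count jumps at accuracy $d$. An expected gap $\epsilon>d$ needs one draw, whatever $L$ and $R$ are. An expected gap $\epsilon<(1-\zeta)d$ needs at least $(cLR^2/\epsilon)^{1/2}$ iterations.

Second, Monte Carlo error is not the obstacle. The draws are exact, and their number may be exponential in $d/M^3$.

Third, adapting the perturbation covariance does not improve the order in (6), and neither does estimating Hessians from posterior draws. The proof also permits item 2 of the reply to be any information determined by $\ell$ on an arbitrarily small neighborhood of $\Theta$.

## 4. Examples

### 4.1. Quadratic example

Let $\ell(\theta)=-\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$ with $H$ positive definite. As $\tau\to\infty$, the posterior under $\mathcal N(0,\tau^2I)$ tends to $\mathcal N(\theta^*,H^{-1})$. The expected gap of the average of $J$ draws tends to $d/(2J)$, whatever the condition number of $H$. One iteration with many draws thus solves the classical hard instances for gradient methods. This is why Theorem 2 needs a different construction.

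### 4.2. A POMP model and the Bayes map

The log-likelihoods constructed for Theorem 2 are negative. Each therefore arises from a POMP model with one observation: take $X_1=\theta$, let $Y_1$ be Bernoulli with success probability $e^{\ell(X_1)}$, and observe $y_1^*=1$. On this model a particle evaluates $\ell$ at one point. Accelerated iterated filtering satisfies Assumption 2, and it still does so if its particles are replaced by exact posterior draws.

Now consider the exact Bayes map underlying the method of Ionides, Nguyen, Atchadé, Stoev, and King (2015). Start it from $\mathcal N(0,R^2I)$ and apply no further perturbation. After $M$ iterations its law is proportional to $e^{M\ell}$ times the initial law. By (1), a draw then has expected gap at most $(d+1/2)/M$.

In contrast, suppose that $cLR^2\ge dM^2$ and $d\ge CM^3\log(2JM)$. Every algorithm satisfying Assumption 2 with $S=1$ then has worst-case expected gap at least $(1-\zeta)d$, which is larger by a factor of nearly $M$. The exact Bayes map escapes the theorem because it carries the whole posterior into the next iteration. Carrying forward $J$ exact draws, or any log-concave law fitted to them, does not retain this advantage.

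## 5. Conclusion

For smooth concave log-likelihoods with $d\ge CM^3\log(2JM)$, the better of two simple methods is optimal up to a constant: one posterior draw, or Nesterov's method. At accuracies below a fixed fraction of $d$, no log-concave perturbation policy improves the exponent targeted by Nguyen (2023).

Some restriction on $M$ is necessary, since cutting-plane methods converge geometrically once $M$ is much larger than $d$. We have not determined the best such restriction. The theorem also leaves open perturbation laws that are not log-concave, posterior moments given to infinite precision, and likelihoods with bounded higher derivatives.

## A. Proofs

We begin with two inequalities for log-concave measures. Each bounds the mass of a region using only the density outside that region.

**Lemma 2.** *Let $\mu$ be a log-concave probability measure, $u$ a linear functional, and $t>0$. If $\mu(|u|\le t)>0$, then*
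$$\mu(|u|>t)\le2\,\frac{\mu(t<|u|\le3t)}{\mu(|u|\le t)}.$$

*Proof.* Let $I_0=[-t,t]$. For $k\ge1$ let $I_k=((2k-1)t,(2k+1)t]$ and $I_{-k}=-I_k$. Write $q_k=\mu(u\in I_k)$. Since $\frac1kI_k+(1-\frac1k)I_0\subset I_1$, log-concavity gives $q_k\le q_0(q_1/q_0)^k$, and likewise on the negative side. Put $b=(q_1+q_{-1})/q_0$. If $b\le1/2$, then $\mu(|u|>t)\le\sum_{k\ge1}b^k\le2b$. Otherwise the claim is trivial. □

The next proof uses the localization theorem (Kannan, Lovász, and Simonovits 1995; Fradelizi and Guédon 2004), in the following form. Let $f_1,\dots,f_4$ be bounded and nonnegative, with $f_1,f_2$ upper semicontinuous and $f_3,f_4$ lower semicontinuous. Suppose that $\int f_1\,d\mu\int f_2\,d\mu\le\int f_3\,d\mu\int f_4\,d\mu$ for every log-concave probability measure supported on a point or a segment. Then the inequality holds for every log-concave probability measure.

**Lemma 3.** *Let $u$ be a linear functional, $P$ a linear map, and $w(x)=(r^2+\|Px\|^2)^{1/2}$, where $r>0$. For every $a>0$ and every log-concave probability measure $\mu$,*
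$$\mu(|u|\ge aw)\ \mu(|u|\le aw/2)\le80\,\mu(aw/2<|u|<aw).$$

*Proof.* Call the three sets $D$, $A$ and $G$, in order of appearance. The first two are closed and disjoint, and the third is open. The claim holds for point masses. By localization, we may assume that $\mu$ has a log-concave density $f$ on a segment, parametrized affinely by $t$.

On the segment, each of $D$ and $A$ is the set where a polynomial of degree at most two is nonnegative. Each therefore has at most two components. Take a component $I=[t_1,t_2]$ of $D$ and a component $I'=[t_3,t_4]$ of $A$, both of positive length. Orient the segment so that $t_2<t_3$. A polynomial of degree at most two cannot show the signs $\ge0,<0,\ge0,<0$ at four successive points. Hence the gap $(t_2,t_3)$ contains no point of $D$ or $A$, and so lies in $G$. It suffices to prove $\mu(I)\mu(I')\le20\,\mu((t_2,t_3))$.

Let $l=\min\{|I|,|I'|\}$ and $\lambda=(t_3-t_2)/l$. We first show that $\lambda\ge1/20$. Write $w=\|z\|$, where $z=(r,Px)$ is affine in $t$. Put
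$$U=l|u'|,\qquad X=al\|z'\|,\qquad\sigma=\max\{|u(t_2)|,\ aw(t_3)\}>0.$$
Since $t_2,t_2-l\in D$ and $t_3,t_3+l\in A$,
$$X\le aw(t_2)+aw(t_2-l)\le|u(t_2)|+|u(t_2-l)|\le2\sigma+U,$$
$$U\le|u(t_3)|+|u(t_3+l)|\le\tfrac a2\big(w(t_3)+w(t_3+l)\big)\le\sigma+X/2.$$
Thus $U\le4\sigma$ and $X\le6\sigma$. Comparing the two ends of the gap gives
$$|u(t_2)|\le|u(t_3)|+\lambda U\le\sigma/2+4\lambda\sigma,\qquad aw(t_3)\le|u(t_2)|+\lambda X\le\sigma/2+10\lambda\sigma.$$
So $\sigma\le\sigma/2+10\lambda\sigma$, which proves $\lambda\ge1/20$.

A log-concave density has a nondecreasing hazard rate. Therefore $f(t)\ge f(s)\mu(I')$ for $s\in I$ and $t\in(t_2,t_3)$. Integrating over $s$ and $t$ gives
$$|I|\,\mu((t_2,t_3))\ge(t_3-t_2)\,\mu(I)\mu(I').$$
Reversing the orientation gives the same inequality with $|I'|$ on the left. Hence $\mu((t_2,t_3))\ge\lambda\,\mu(I)\mu(I')$, as required. □

We next record the deterministic properties of the construction.

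**Lemma 4.**

*a) The function $\Phi$ is convex, nondecreasing in each argument, and $1$-Lipschitz for the maximum norm. It satisfies*
$$\max\big\{W,\ \max_ih_i-\tfrac18-\tfrac{\eta m}2\big\}\le\Phi\le\max\big\{W,\ \max_ih_i\big\}.$$
*Its value is unchanged by deleting any collection of entries $h_i$, each of which satisfies $h_i\le W$ or $h_i\le\max_lh_l-1/4$.*

*b) We have $W_k\ge Kw_k$ and $0\le W_{k-1}-W_k\le K(w_{k-1}-w_k)$. Moreover, $W_k=W_{k-1}$ wherever $|u_k|\le aw_{k-1}$.*

*c) Each $F_{j,k}$ is positive and convex. The gradient of $F$ is $\Lambda$-Lipschitz, where $\Lambda=601/\eta^2$.*

*d) The function $F$ has a minimizer of norm at most $m^{3/2}$, and $\min F\le2\eta m$.*

*Proof.* a) Formula (4) is a maximum of convex combinations of the arguments, each reduced by a nonnegative penalty. This gives the first three properties and the upper bound. Taking $p=0$ or a coordinate vector gives the lower bound.

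Suppose $p_i>0$. If $h_i\le W$, lowering $p_i$ increases the objective. If $h_i\le h_l-1/4$, moving a little mass from $p_i$ to $p_l$ increases it, because $p_l-p_i<1$. So the maximizer vanishes at all such entries.

b) For fixed $t_1,\dots,t_{k-1}$, the part of (3) in braces that involves $t_k$ is
$$\big(b+w_k^2+(u_k-t_k)^2\big)^{1/2}+a|t_k|,\qquad b=\sum_{i<k}(u_i-t_i)^2.$$
This is at least $(b+w_k^2)^{1/2}$, and at $t_k=0$ it equals $(b+w_{k-1}^2)^{1/2}$. These two values differ by at most $w_{k-1}-w_k$, which proves the inequalities. At $t_k=0$ the square root has slope at most $|u_k|/w_{k-1}$ in absolute value. If this ratio is at most $a$, then $t_k=0$ is optimal by convexity.

c) The function $(r^2+\|x\|^2)^{1/2}$ is convex and $1$-Lipschitz, and its gradient is $(1/r)$-Lipschitz. Infimal convolution with a convex function preserves these properties, so $W_k/K$ has them too. Positivity and convexity of $F_{j,k}$ now follow from a) and b).

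The maximizer $p$ in (4) is unique, so $\nabla F=-\sum_ip_iv_i+(1-\bar p)\nabla W_m$. Let $p,p'$ be the maximizers at $x,x'$, and put
$$D=\|p-p'\|+K|\bar p-\bar p'|,\qquad Q=\tfrac14\|p-p'\|^2+\eta m(\bar p-\bar p')^2.$$
Adding the two first-order optimality inequalities gives $Q\le D\|x-x'\|$. The Cauchy–Schwarz inequality gives $D^2\le(4+K^2/(\eta m))Q$. Therefore
$$\|\nabla F(x)-\nabla F(x')\|\le D+\frac Kr\|x-x'\|\le\Big(4+\frac{K^2}{\eta m}+\frac Kr\Big)\|x-x'\|.$$
The last constant equals $4+600/\eta^2\le\Lambda$.

d) Given $x$, project it onto the span of the $v_i$ and clip each $u_i$ to $[0,m]$. The wall $W_m$ is convex, and it is even in each $u_i$ and in the orthogonal component. Hence it does not increase. An entry $h_i$ increases only if its new value is $-i$, and such an entry can be deleted by a). Thus $F$ does not increase, and its minimum is attained on this cube. At $x=m\sum_iv_i$ all $h_i$ are negative, and $W_m\le K(r+am^2)=2\eta m$. □

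*Proof of Lemma 1.* Let $\psi=s\ell-\|\cdot\|^2/(2\tau^2)$. Concavity and integration by parts give
$$\mathbb E[\psi(\theta^*)-\psi(\Theta)]\le\mathbb E\langle\nabla\psi(\Theta),\theta^*-\Theta\rangle=d,$$
which implies (1). Taking $s=S$ and $\tau\to\infty$ gives $\mathcal E\le d/S$. With point masses as queries we can run the method of Nesterov (1983). After $M$ gradients its gap is at most $2LR^2/(M+1)^2$ (Beck and Teboulle 2009, Theorem 4.4). □

### A.1. Proof of Theorem 1

Since $(K-a)\rho\ge m-1$, we have
$$m-1+aw\le Kw\qquad\text{whenever }w\ge\rho.\tag{7}$$

*Part a).* Let $x\notin B_j$. Lemma 4(b) gives $W_m=W_j\ge Kw_j$, so $F_{j,m}=F_{j,j}$. For $i>j$ we have $|u_i|<aw_{i-1}\le aw_j$, and hence $h_i\le m-j-1+aw_j$. If $w_j>\rho$, then $h_i\le W_m$ by (7). If $w_j\le\rho$, then $u_j<1/2$, and $h_i\le m-j-5/6\le h_j-1/4$. In both cases the entries with $i>j$ can be deleted, so $F=F_{j,m}$.

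*Part b).* Given $v_1,\dots,v_{i-1}$, the vector $v_i$ is uniform on the unit sphere of a space of dimension $n_i=d-i+1\ge(1-\eta)d$. The projection of $x$ onto this space has norm at most $w_{i-1}(x)$. The spherical cap bound (Ball 1997, Lemma 2.2) therefore gives, for fixed $x$ and $t\ge0$,
$$\mathbb P\big(|u_i(x)|\ge t\,w_{i-1}(x)\ \big|\ v_1,\dots,v_{i-1}\big)\le2e^{-n_it^2/2}.\tag{8}$$
By (2), $\delta=e^{-da^2/16}$. Hence, for any probability measure $\mu$ determined by $v_1,\dots,v_{i-1}$,
$$\mathbb E\,\mu(|u_i|\ge aw_{i-1}/2)\le2\delta.\tag{9}$$
We also use $\beta\le d/m$ and $e^{-d/m}\le\delta$.

**Step 1: adding the later spikes.** Let $k>j$, and put $\varepsilon_k=\pi_{j,k-1}(|u_k|>aw_{k-1}/2)$. By Lemma 4(b), the measures $\pi_{j,k}$ and $\pi_{j,k-1}$ are proportional on $\{|u_k|\le aw_{k-1}\}$. If $\varepsilon_k<1/2$, Lemma 3 applied to $\pi_{j,k}$ gives
$$\pi_{j,k}(|u_k|\ge aw_{k-1})\le\frac{80\,\varepsilon_k}{1-\varepsilon_k}\le160\,\varepsilon_k.$$
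The final bound is trivial if $\varepsilon_k\ge1/2$.

If two probability measures are proportional outside a set, their total variation distance is at most the larger of their masses on that set. Summing over $k$ and using (9), we obtain
$$\mathbb E\,\mathrm{TV}(\pi_{j,m},\pi_{j,j})\le320\,m\,\delta.\tag{10}$$

**Step 2: the current direction.** Write $u=u_j$, $w=w_{j-1}$ and $T=\{w_j\le\rho,\ u\ge1/2\}$. We show that
$$\mathbb E\,\pi_{j,j}(T)\le m\delta.\tag{11}$$
Define
$$F^\circ=\Phi(h_1,\dots,h_{j-1},\,m-j;\ W_{j-1}),$$
and let $\pi^\circ$ be proportional to $e^{-\beta F^\circ}d\gamma$. Neither $\pi^\circ$ nor $w$ depends on $v_j$. The measure $\pi_{j,j}$ is proportional to $e^{\beta E}d\pi^\circ$, where $E=F^\circ-F_{j,j}$. By Lemma 4,
$$-|u|\le E\le|u|+K(w-w_j).\tag{12}$$
We distinguish two cases according to the nonrandom number $\psi=\pi^\circ(w\le\rho)$.

*Case 1: $\psi<e^{-2d/m}$.* On $\{|u|\le aw\}$ we have $W_j=W_{j-1}\ge Kw$. If also $w>\rho$, then (7) lets us delete the $j$th entry from both $F^\circ$ and $F_{j,j}$, so $E=0$. If instead $w\le\rho$, then $|E|\le|u|\le1$.

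Put $\varepsilon=\pi^\circ(|u|>aw/2)$. When $\varepsilon+\psi<1/2$, Lemma 3 gives
$$\pi_{j,j}(|u|\ge aw)\le80\,\frac{\varepsilon+e^\beta\psi}{1-\varepsilon-\psi}\le160(\varepsilon+e^\beta\psi).$$
The final bound is trivial otherwise. On $T$ we have $aw\le a\rho+au\le u$, so $T\subset\{|u|\ge aw\}$. By (9),
$$\mathbb E\,\pi_{j,j}(T)\le160(2\delta+e^{-d/m})\le480\,\delta\le m\delta.$$

*Case 2: $\psi\ge e^{-2d/m}$.* The set $\mathcal C=\{w_j\le\rho\}$ is convex and contains both $T$ and $\{w\le\rho\}$. Apply Lemma 2, with $t=1/3$, to $\pi_{j,j}$ conditioned on $\mathcal C$. Whenever $Z_0>0$, this gives
$$\pi_{j,j}(T)\le\frac{2Z_1}{Z_0},\qquad Z_0=\int_{\mathcal C\cap\{|u|\le1/3\}}e^{\beta E}d\pi^\circ,\qquad Z_1=\int_{\mathcal C\cap\{1/3<|u|\le1\}}e^{\beta E}d\pi^\circ.\tag{13}$$

Let $Y=n_ju^2/(2w^2)$. For fixed $x$, (8) gives $\mathbb P(Y\ge y)\le2e^{-y}$. Integrating this tail gives $\mathbb E\,e^{(1-\eta/2)Y}\le4/\eta$. Also, since $\eta<1/8$,
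$$|u|>1/3\ \text{ and }\ w\le(1+\eta)\rho\quad\Longrightarrow\quad Y\ge y_0:=\frac d{30\rho^2}=\frac{10d}{\eta m}.\tag{14}$$

We first bound $Z_0$ from below. By (14), $\mathbb E\,\pi^\circ(|u|>1/3\mid w\le\rho)\le2e^{-y_0}$. By Markov's inequality and (12), outside an event of probability at most $4e^{-y_0}\le4\delta$,
$$Z_0\ge e^{-\beta}\psi/2\ge\tfrac12e^{-3d/m}.\tag{15}$$

Next we bound $Z_1$. On its domain $w^2=w_j^2+u^2$, with $|u|\le1$ and $r\le w_j\le\rho$. By (2), this gives $w\le(1+\eta)w_j\le(1+\eta)\rho$. Hence $w-w_j\le u^2/(2w_j)\le(1+\eta)u^2/(2w)$, and
$$\beta K(w-w_j)\le\beta m(1+\eta)^2\frac{u^2}{2w^2}\le(1-2\eta)\,d\,\frac{u^2}{2w^2}\le(1-\eta)Y.$$
This is where the sharp condition $\beta m\le(1-4\eta)d$ is used. By (12), (14) and Fubini's theorem,
$$\mathbb EZ_1\le e^\beta\sup_x\mathbb E\big[e^{(1-\eta)Y};\,Y\ge y_0\big]\le\frac4\eta\,e^{\beta-\eta y_0/2}\le\frac4\eta\,e^{-4d/m}.$$
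With (13) and (15), this yields
$$\mathbb E\,\pi_{j,j}(T)\le4\delta+\frac{16}\eta\,e^{-d/m}\le m\delta.$$
This proves (11).

**Step 3: adding the later linear terms.** By (9) and (11), $\mathbb E\,\pi_{j,j}(B_j)\le3m\delta$. We have $F\ge F_{j,m}$ everywhere, with equality outside $B_j$. Therefore
$$\pi_{m,m}(B_j)\le\pi_{j,m}(B_j)\le\pi_{j,j}(B_j)+\mathrm{TV}(\pi_{j,m},\pi_{j,j}).$$
Together with (10), this proves (5). □

### A.2. Proof of Theorem 2

The upper bound is Lemma 1. For the lower bound, set
$$\eta=\zeta/8,\qquad m=\lceil300\eta^{-4}\rceil M,\qquad b=\min\Big\{\frac{(1-4\eta)d}{Sm},\ \frac{LR^2}{\Lambda m^3}\Big\}.$$
Choose $C$, depending only on $\zeta$, so large that $d\ge CM^3\log(2JM)$ implies
$$m\le\eta d,\qquad\big(400MJ(1+J)+2\big)m\delta\le\eta.\tag{16}$$
Draw $v_1,\dots,v_m$ as a uniformly random orthonormal system, and let
$$\ell(\theta)=-bF(m^{3/2}\theta/R).$$
By Lemma 4, every such $\ell$ satisfies Assumption 1. We work in the coordinate $x=m^{3/2}\theta/R$. A query is then a log-concave law together with a number $\beta=sb\le(1-4\eta)d/m$.

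Fix an algorithm. Besides its real run, consider an *ideal run*, in which iteration $j$ is answered using $F_{j,j}$ in place of $F$. The ideal queries of iteration $j$ are generated from $v_1,\dots,v_{j-1}$ and independent randomness. Given these, the remaining vectors are still uniform. So Theorem 1(b) applies to each ideal query.

Couple the two runs, using the same vectors and the same seed. Suppose that they agree before iteration $j$, and consider one query of that iteration. Write $q=\max\{\pi_{m,m}(B_j),\pi_{j,j}(B_j)\}$. By Theorem 1(a), the two draws can be made equal and outside $B_j$ with probability $1-q$. Since $B_j$ is closed, the two functions then coincide near the draw, so items 1 and 2 of the replies agree.

The real and ideal normalizing constants $Z,Z'$ satisfy
$$Z\,(1-\pi_{m,m}(B_j))=Z'\,(1-\pi_{j,j}(B_j)).$$
If $q\le1/2$, then $|\log Z-\log Z'|\le2q$. The two Gaussian replies in item 3 then have total variation distance at most $Jq$. Hence the complete replies can be coupled to differ with probability at most $(1+J)q$. This bound is trivial if $q>1/2$. Summing over the ideal queries and using (5), the runs differ with probability at most $400MJ(1+J)m\delta$.

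Let $\hat x$ be the ideal output. It is generated from $v_1,\dots,v_M$ and independent randomness. By (8), outside an event of probability at most $2m\delta$, it satisfies $|u_i|<aw_{i-1}$ for all $i>M$. On this event $W_m=W_M\ge Kw_M$ at $\hat x$. If $w_M\ge\rho$, then $F(\hat x)\ge K\rho=m$. Otherwise $|u_{M+1}|\le1/6$, and Lemma 4(a) gives
$$F(\hat x)\ge h_{M+1}-\tfrac18-\tfrac{\eta m}2\ge m-M-2-\tfrac{\eta m}2\ge(1-\eta)m.$$

By (16) and Lemma 4(d), the real output therefore satisfies $\ell^*-\ell(\hat\theta)\ge(1-3\eta)mb$ with probability at least $1-\eta$. Some fixed choice of the vectors consequently gives
$$\mathbb E[\ell^*-\ell(\hat\theta)]\ge(1-4\eta)\,mb\ge\min\Big\{(1-8\eta)\frac dS,\ \frac{LR^2}{2\Lambda m^2}\Big\}.$$
This is (6), with $c=\big(2\Lambda\lceil300\eta^{-4}\rceil^2\big)^{-1}$. □
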